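\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mA}{\mathfrak{A}}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\indep}[3]{{#1}\mathrel{\bot_{#2}}{#3}}
\newcommand{\fo}{\mathrm{FO}}
\newcommand{\BC}{\mathsf{BC}(\bot,\fo)}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\nl}{\mathrm{NL}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\Ptime}{\mathrm{PTIME}}

\begin{document}

\title{A Short Proof of the Tractability Frontier\\ for Disjunctions of Independence Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durand, Kontinen, de Rugy-Altherre and V\"a\"an\"anen proved that, under the lax team semantics, model-checking is in NL for every fixed disjunction of two formulas, each built from one independence atom by conjunctions and disjunctions with first-order formulas. They also proved that the problem can be NP-complete when one disjunct is a conjunction of two independence atoms. We give shorter proofs of both statements. For the upper bound we attach Boolean variables to the values of the two sides of each atom, and the problem becomes an instance of 2-SAT directly. We also show that under the strict semantics a disjunction of two conditional independence atoms can be NP-complete, which answers a question of the same authors unless $\nl=\np$.
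\end{abstract}

\section{Introduction}

This article concerns the cost of evaluating a fixed formula of independence logic \cite{GV13} on a finite structure and a team, that is, a set of assignments \cite{Vaa07}. The atom $\indep{\tu x}{\tu z}{\tu y}$ says that, once the value of $\tu z$ is fixed, every value of $\tu x$ in the team occurs together with every value of $\tu y$. A single atom is easy to check. A disjunction is harder, since it asks for a division of the team into two parts. The parts may overlap under the lax semantics and must be disjoint under the strict semantics \cite{Gal12}.

For dependence atoms, Jarmo Kontinen \cite{Kon13} showed that a disjunction of two atoms is in NL and that a disjunction of three can be NP-complete. His upper bound is a reduction to 2-SAT with one Boolean variable for each assignment of the team. It relies on $2$-coherence: a team satisfies a dependence atom exactly when its two-element subteams do. Disjunctions of two dependence atoms have since been classified in \cite{FKM25}, and coherence is studied further in \cite{BFH26}. Complexity thresholds for inclusion atoms are given in \cite{HH19}.

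Independence atoms are not $2$-coherent in general, because two assignments may need a third one as a witness. Durand, Kontinen, de Rugy-Altherre and V\"a\"an\"anen \cite{DKRV} nevertheless located a frontier for them. Let $\BC$ be the class of formulas obtained from one independence atom by repeatedly adding a first-order conjunct or disjunct. Their Theorems~13 and~14 state the following.
\begin{enumerate}
\item For all $\phi_1,\phi_2\in\BC$, the data complexity of $\phi_1\vee\phi_2$ under the lax semantics is in NL.
\item For some $\phi_1\in\BC$ and some conjunction $\phi_2$ of two independence atoms, the data complexity of $\phi_1\vee\phi_2$ is NP-complete under both semantics.
\end{enumerate}
The proof of the first statement in \cite{DKRV} is the only one we know of. It begins with an inductive characterization of the teams satisfying a nested $\BC$ formula, in terms of compatible pairs and witnesses. It then uses 2-SAT to select two sets of pairwise compatible assignments. These sets need not satisfy the formulas, so witnesses are added in rounds, and a further argument shows that compatibility survives each round.

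Our main contribution is a proof of the first statement (Theorem~\ref{main}) that needs no compatibility relation and no completion process. We let the Boolean variables describe the values of $\tu z\,\tu x$ and of $\tu z\,\tu y$, rather than the assignments. A subteam is then specified by a conjunction of two variables, and it contains its witnesses by definition. A disjunction of two such conjunctions is a $2$-\textsc{cnf} formula. The observation behind the encoding is Fagin's \cite{Fag77}: a multivalued dependency holds exactly when the relation is the join of two of its projections. Obtaining an NL bound by guessing relations subject to binary clauses is the method of Gr\"adel's second-order Krom logic \cite{Gra92}. The proof below uses neither result, and no lemma of \cite{DKRV}.

For the second statement (Theorem~\ref{hard}) we keep the clause gadget of \cite{DKRV} and show that their variable gadget can be dropped. The same clause gadget lets us settle the question, left open in \cite{DKRV}, whether the first statement holds under the strict semantics. It does not, unless $\nl=\np$: the formula
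\[
\indep{x}{z}{y}\ \vee\ \indep{u}{w}{v}
\]
is NP-complete under that semantics (Theorem~\ref{strict}).

A separate result of \cite{DKRV} reduces model-checking for inclusion logic under the lax semantics to dual-Horn satisfiability. Section~\ref{sec:inc} gives a compact proof of it, which follows their idea. Propositional translations of team logics are also the subject of \cite{DKV24}, which we have not been able to consult.

\section{Preliminaries}

Structures are finite and relational, and formulas are in negation normal form. A \emph{team} $X$ of a structure $\mA$ with universe $A$ is a set of assignments $s\colon V\to A$ with a common finite domain $V=\Dom(X)$. We put $X(\tu x)=\{s(\tu x):s\in X\}$, and we write $s(a/x)$ for the assignment that sends $x$ to $a$ and otherwise agrees with $s$. The set of free variables of $\phi$ is $\Fr(\phi)$.

\begin{definition}
For $\Fr(\phi)\subseteq\Dom(X)$, the \emph{lax semantics} defines $\mA\models_X\phi$ by the following rules.
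\begin{itemize}
\item A first-order literal holds in $X$ if every $s\in X$ satisfies it.
\item $\psi\wedge\theta$ holds in $X$ if both conjuncts do.
\item $\psi\vee\theta$ holds in $X$ if $X=Y\cup Z$ with $\mA\models_Y\psi$ and $\mA\models_Z\theta$.
\item $\forall x\,\psi$ holds in $X$ if $\psi$ holds in $X(A/x)=\{s(a/x):s\in X,\ a\in A\}$.
\item $\exists x\,\psi$ holds in $X$ if $\psi$ holds in $X(F/x)=\{s(a/x):s\in X,\ a\in F(s)\}$ for some function $F$ from $X$ to the nonempty subsets of $A$.
\item The \emph{independence atom} $\indep{\tu x}{\tu z}{\tu y}$ holds in $X$ if for all $s,s'\in X$ with $s(\tu z)=s'(\tu z)$ some $t\in X$ has $t(\tu z\,\tu x\,\tu y)=s(\tu z\,\tu x)\,s'(\tu y)$.
\item The \emph{inclusion atom} $\tu x\subseteq\tu y$ holds in $X$ if $X(\tu x)\subseteq X(\tu y)$.
\end{itemize}
The \emph{strict semantics} requires in addition that $Y\cap Z=\emptyset$ and that each $F(s)$ is a singleton.
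\end{definition}

The tuples in an independence atom may be empty and may share variables. We omit $\tu z$ when it is empty. Note that $\indep{v}{u}{v}$ says that the value of $u$ determines the value of $v$.

Under both semantics first-order formulas are \emph{flat}: a team satisfies such a formula if and only if each of its assignments does in the usual sense \cite{Vaa07,Gal12}. We write $\phi\equiv\psi$ if the two formulas hold in the same structures and teams under the lax semantics. Disjunction and conjunction are commutative and associative up to $\equiv$.

\subsection{Complexity classes and satisfiability problems}

The \emph{model-checking problem} of a fixed formula $\phi$ has input $(\mA,X)$ and asks whether $\mA\models_X\phi$. Its complexity is the \emph{data complexity} of $\phi$.

We use the following textbook facts \cite{Imm99,Pap94}. A fixed first-order formula can be evaluated in logarithmic space. The problem 2-SAT, with clauses of at most two literals, is in NL, and NL is closed under logarithmic-space reductions. The problem 3-SAT is NP-complete. Satisfiability of \emph{dual-Horn} formulas, whose clauses have at most one negative literal, is in $\Ptime$.

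We regard a clause as a set of literals and write $\var(\ell)$ for the variable of a literal $\ell$. A \emph{solution} of a \textsc{cnf} formula is a set of literals that meets every clause and contains no complementary pair. A formula is satisfiable exactly when it has a solution.

\section{Independence logic}

We first prove the upper bound and then the two hardness results.

\subsection{The tractable case}

\begin{definition}[\cite{DKRV}]
$\BC$ is the least class that contains the independence atoms and, with each formula $\phi$, contains $\phi\wedge\gamma$ and $\phi\vee\gamma$ for every first-order $\gamma$.
\end{definition}

\begin{lemma}\label{nf}
For every $\phi\in\BC$ there are an independence atom $\iota$ and first-order formulas $\alpha,\beta$ such that $\phi\equiv(\iota\wedge\alpha)\vee\beta$.
\end{lemma}

\begin{proof}
For an atom, let $\alpha$ be a valid sentence and $\beta$ its negation. The form is preserved when a first-order disjunct $\gamma$ is added, since $\gamma$ can be absorbed into $\beta$. For a first-order conjunct we have
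\[
\bigl((\iota\wedge\alpha)\vee\beta\bigr)\wedge\gamma\ \equiv\ (\iota\wedge\alpha\wedge\gamma)\vee(\beta\wedge\gamma),
\]
because, by flatness, $Y\cup Z$ satisfies $\gamma$ if and only if $Y$ and $Z$ both do.
\end{proof}

\begin{theorem}\label{main}
For all $\phi_1,\phi_2\in\BC$, the data complexity of $\phi_1\vee\phi_2$ under the lax semantics is in $\nl$.
\end{theorem}

\begin{proof}
By Lemma~\ref{nf}, $\phi_1\vee\phi_2\equiv(\iota_1\wedge\alpha_1)\vee(\iota_2\wedge\alpha_2)\vee\beta$, where $\iota_i$ is an atom $\indep{\tu x_i}{\tu z_i}{\tu y_i}$ and $\alpha_1,\alpha_2,\beta$ are first-order. Given $\mA$ and $X$, put
\[
X_i=\{s\in X:\mA\models_s\alpha_i\},\qquad M=\{s\in X:\mA\not\models_s\beta\}.
\]
By flatness, $\mA\models_X\phi_1\vee\phi_2$ if and only if
\begin{equation}\tag{$*$}\label{cover}
M\subseteq Y_1\cup Y_2\ \text{ for some teams } Y_i\subseteq X_i \text{ with } \mA\models_{Y_i}\iota_i .
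\end{equation}

For $i=1,2$ take Boolean variables $P_i[\tu c\,\tu a]$ and $Q_i[\tu c\,\tu b]$, where $\tu c,\tu a,\tu b$ range over the tuples from $A$ of the same lengths as $\tu z_i,\tu x_i,\tu y_i$. Let $\Phi$ be the conjunction of
\begin{align}
&\neg P_i[\tu c\,\tu a]\vee\neg Q_i[\tu c\,\tu b]
 &&\text{for } i=1,2 \text{ and } \tu c\,\tu a\,\tu b\notin X_i(\tu z_i\tu x_i\tu y_i),\label{inside}\\
&\bigvee_{i\,:\,s\in X_i}\bigl(P_i[s(\tu z_i\tu x_i)]\wedge Q_i[s(\tu z_i\tu y_i)]\bigr)
 &&\text{for } s\in M.\label{covers}
\end{align}
Each formula \eqref{covers} has at most two disjuncts, so distributing turns it into at most four clauses of at most two literals (the empty clause if there is no disjunct). The tuples have fixed length, and $X_1,X_2,M$ are given by fixed first-order conditions. Hence $\Phi$ is an instance of 2-SAT computable in logarithmic space. We show that it is satisfiable if and only if \eqref{cover} holds.

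Given $Y_1,Y_2$ as in \eqref{cover}, make $P_i$ true exactly on $Y_i(\tu z_i\tu x_i)$ and $Q_i$ true exactly on $Y_i(\tu z_i\tu y_i)$. Then \eqref{covers} holds because $M\subseteq Y_1\cup Y_2$. If $P_i[\tu c\,\tu a]$ and $Q_i[\tu c\,\tu b]$ are both true, then $\iota_i$ gives $\tu c\,\tu a\,\tu b\in Y_i(\tu z_i\tu x_i\tu y_i)\subseteq X_i(\tu z_i\tu x_i\tu y_i)$. So \eqref{inside} holds too.

Conversely, given a satisfying truth assignment, put
\[
Y_i=\{s\in X_i: P_i[s(\tu z_i\tu x_i)]\text{ and }Q_i[s(\tu z_i\tu y_i)]\text{ are true}\}.
\]
By \eqref{covers}, $M\subseteq Y_1\cup Y_2$. Let $s,s'\in Y_i$ with $s(\tu z_i\tu x_i)=\tu c\,\tu a$ and $s'(\tu z_i\tu y_i)=\tu c\,\tu b$. Then $P_i[\tu c\,\tu a]$ and $Q_i[\tu c\,\tu b]$ are true, so by \eqref{inside} some $t\in X_i$ has $t(\tu z_i\tu x_i\tu y_i)=\tu c\,\tu a\,\tu b$. The same two variables put $t$ in $Y_i$. Hence $\mA\models_{Y_i}\iota_i$.
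\end{proof}

The bound cannot be improved for the class as a whole, since $\indep{y}{x}{y}\vee\indep{v}{u}{v}$ is NL-complete \cite{Kon13}.

\subsection{The intractable cases}

In the next two proofs we display assignments as rows. We use repeatedly that a team satisfies $\indep{x}{z}{y}$ exactly when, for each value of $z$, the values of $(x,y)$ form a Cartesian product. Membership in NP is clear in both cases: guess the two subteams and check the atoms.

\begin{theorem}\label{hard}
Let
\[
\phi_1:=\indep{x}{}{y}\ \wedge\ x=y,\qquad \phi_2:=\indep{x}{z}{y}\ \wedge\ \indep{v}{u}{v}.
\]
Then $\phi_1\in\BC$, and the model-checking problem of $\phi_1\vee\phi_2$ is $\np$-complete under both the lax and the strict semantics.
\end{theorem}

\begin{proof}
Let $\Theta$ be a $3$-\textsc{cnf} formula. The universe consists of $0$, $1$, and the clauses and literals over the variables of $\Theta$ that are named below, all treated as distinct objects. For each clause $C$ of $\Theta$, the team $X$ has the rows
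\[
\begin{array}{|c|c|c|c|c|l}
\cline{1-5}
z&x&y&u&v\\ \cline{1-5}
C&0&0&0&0\\
C&0&1&0&0\\
C&1&0&0&0\\
C&1&1&\var(\ell)&\ell&\ \text{for each }\ell\in C.\\ \cline{1-5}
\end{array}
\]

Suppose $S$ is a solution of $\Theta$. Let $Y$ consist of the rows of the last kind with $\ell\notin S$, and let $Z=X\setminus Y$. On $Y$ both $x$ and $y$ are constantly $1$, so $Y$ satisfies $\phi_1$. Since $S$ meets every clause, in $Z$ the pair $(x,y)$ takes all four values in $\{0,1\}^2$ for each value of $z$. Since $S$ has no complementary pair, $u$ determines $v$ in $Z$. So $Z$ satisfies $\phi_2$, and the split is disjoint.

Conversely, suppose $X=Y\cup Z$, where $Y$ satisfies $\phi_1$ and $Z$ satisfies $\phi_2$. The rows beginning $(C,0,1)$ and $(C,1,0)$ violate $x=y$, so they lie in $Z$. By $\indep{x}{z}{y}$, so does a row beginning $(C,1,1)$. Thus the literals that are values of $v$ in $Z$ meet every clause. By $\indep{v}{u}{v}$ they include no complementary pair, so they form a solution.
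\end{proof}

The converse direction did not use the atom $\indep{x}{}{y}$. Hence the formula $x=y\vee\phi_2$ is already NP-complete.

The teams $Y_1$ and $Y_2$ built in the proof of Theorem~\ref{main} may overlap. The next result shows that requiring them to be disjoint makes the problem hard, even without first-order subformulas.

\begin{theorem}\label{strict}
Under the strict semantics, the model-checking problem of
\[
\indep{x}{z}{y}\ \vee\ \indep{u}{w}{v}
\]
is $\np$-complete.
\end{theorem}

\begin{proof}
Let $\Theta$ be a $3$-\textsc{cnf} formula. Below, $C$ ranges over its clauses and $\ell$ over the literals on its variables. The universe consists of $0,1,2$ and these clauses and literals, all treated as distinct objects. Put $D_\ell=\{0\}\cup\{C:\ell\in C\}$. The team $X$ has the rows
\[
\begin{array}{c|ccc|ccc|l}
 &z&x&y&w&u&v&\\ \hline
g_j&0&j&j&0&j&j& j\in\{1,2\}\\
a_{C,i,j}&C&i&j&0&0&0& (i,j)\in\{(0,0),(0,1),(1,0)\}\\
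b_{\ell,d}&0&0&0&\ell&0&d& d\in D_\ell\\
r_{\ell,C}&C&1&1&\ell&1&C& \ell\in C\\
r_{\ell,0}&\var(\ell)&\ell&\ell&\ell&1&0&
\end{array}
\]

Suppose $S$ is a solution of $\Theta$. Let $Y$ consist of $g_1$, all rows $a_{C,i,j}$, and the rows $r_{\ell,d}$ with $\ell\in S$ and $d\in D_\ell$. Let $Z=X\setminus Y$. In $Y$, the values of $(x,y)$ for $z=C$ form $\{0,1\}^2$, and every other value of $z$ occurs in at most one row. In $Z$, the only row with $w=0$ is $g_2$. The values of $(u,v)$ for $w=\ell$ form $\{0\}\times D_\ell$ if $\ell\in S$, and $\{0,1\}\times D_\ell$ otherwise. So $Y$ satisfies the first atom and $Z$ the second.

Conversely, let $Y,Z$ be a partition of $X$ such that $Y$ satisfies the first atom and $Z$ the second. Every row whose $z$-value is not a clause has $x=y$, and every row with $w=0$ has $u=v$. A Cartesian product contained in the diagonal has at most one element. Therefore:
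\begin{enumerate}
\item[(i)] two rows of $Y$ with the same $z$-value, other than a clause, agree on $x$;
\item[(ii)] two rows of $Z$ with $w=0$ agree on $u$.
\end{enumerate}
It follows that one of $g_1,g_2$ lies in $Y$ and the other in $Z$. Then (i) forces every $b_{\ell,d}$ into $Z$, and (ii) forces every $a_{C,i,j}$ into $Y$.

Put $S=\{\ell:r_{\ell,0}\in Y\}$. By (i), $S$ has no complementary pair. Let $C$ be a clause. Since $a_{C,1,0},a_{C,0,1}\in Y$, the first atom gives $r_{\ell,C}\in Y$ for some $\ell\in C$. If $r_{\ell,0}$ were in $Z$, the second atom applied to $r_{\ell,0}$ and $b_{\ell,C}$ would give a row of $Z$ with $(w,u,v)=(\ell,1,C)$. The only such row is $r_{\ell,C}$, contradicting $Y\cap Z=\emptyset$. Hence $\ell\in S$, and $S$ is a solution.
\end{proof}

\section{Inclusion logic under the lax semantics}\label{sec:inc}

Inclusion logic $\fo(\subseteq)$ extends first-order logic by inclusion atoms. Under the lax semantics its data complexity is in $\Ptime$ \cite{GH13}, and Proposition~20 of \cite{DKRV} derives this from a reduction to dual-Horn satisfiability. We write that reduction as a single table. Labelling subformulas by teams is also the basis of Gr\"adel's model-checking games \cite{Gra13}.

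We use \emph{locality} \cite{Gal12}: under the lax semantics, whether $\mA\models_X\phi$ depends only on $\mA$ and the restriction of $X$ to $\Fr(\phi)$.

\begin{proposition}[\cite{DKRV}]\label{horn}
From $\phi\in\fo(\subseteq)$, $\mA$ and $X$ one can compute a dual-Horn formula that is satisfiable if and only if $\mA\models_X\phi$ under the lax semantics. For fixed $\phi$, logarithmic space suffices.
\end{proposition}

\begin{proof}
Let $V$ be the set of all variables of $\phi$. By locality we may replace $X$ by the team of those $s\in A^V$ that agree on $\Fr(\phi)$ with a member of $X$. Write $t\sim_x s$ if $t$ and $s$ agree outside $x$.

Take a Boolean variable $T_\psi[s]$ for each occurrence $\psi$ of a subformula and each $s\in A^V$. A truth assignment is then a choice of a team $T_\psi$ for each $\psi$. Impose unit clauses saying $T_\phi=X$ and, for all $\psi$ and $s$, the following constraints.
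\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l}
\psi&\text{constraints}\\ \hline
\text{literal}&\neg T_\psi[s]\quad\text{if }\mA\not\models_s\psi\\
\tu x\subseteq\tu y&T_\psi[s]\to\bigvee_{t(\tu y)=s(\tu x)}T_\psi[t]\\
\theta\wedge\eta&T_\psi[s]\leftrightarrow T_\theta[s],\qquad T_\psi[s]\leftrightarrow T_\eta[s]\\
\theta\vee\eta&T_\psi[s]\leftrightarrow(T_\theta[s]\vee T_\eta[s])\\
\forall x\,\theta&T_\theta[s]\leftrightarrow\bigvee_{t\sim_x s}T_\psi[t]\\
\exists x\,\theta&T_\psi[s]\to\bigvee_{t\sim_x s}T_\theta[t],\qquad T_\theta[s]\to\bigvee_{t\sim_x s}T_\psi[t]
\end{array}
\]
An implication $p\to\bigvee_j q_j$ is a dual-Horn clause, and $p\leftrightarrow\bigvee_j q_j$ adds the dual-Horn clauses $q_j\to p$. For fixed $\phi$ all these clauses can be listed in logarithmic space.

The first two lines say that $T_\psi$ satisfies $\psi$. The next three say $T_\psi=T_\theta=T_\eta$, $T_\psi=T_\theta\cup T_\eta$, and $T_\theta=T_\psi(A/x)$, respectively. The last says that $T_\theta=T_\psi(F/x)$ for some $F$ with nonempty values; given the constraints, take $F(s)=\{a:s(a/x)\in T_\theta\}$. So each line is the semantic rule for $\psi$. Distinct occurrences have distinct Boolean variables. Hence, by induction, the constraints for $\psi$ and its subformulas can be satisfied with $T_\psi=Y$ if and only if $\mA\models_Y\psi$.
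\end{proof}

\begin{remark}
The quantifier steps in \cite{DKRV} list only the implications from $T_\psi$ to $T_\theta$. The reverse implications are needed. Without them, $\exists z\,(x\subseteq y)$ would be accepted on every team by taking $T_\theta=A^V$.
\end{remark}

\section{Conclusion}

Describing a team that satisfies an independence atom by its two projections turns the NL bound of \cite{DKRV} into a direct translation to 2-SAT. The translation uses that there are only two atoms, that they are not conjoined, and that the two subteams may overlap. Unless $\nl=\np$, none of these conditions can be dropped. This follows from \cite{Kon13}, Theorem~\ref{hard} and Theorem~\ref{strict}, respectively. The proof of Theorem~\ref{strict} relies on the conditioning variables $z$ and $w$, and we have not determined the complexity of $\indep{x}{}{y}\vee\indep{u}{}{v}$ under the strict semantics.

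\end{document}
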